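# Limits of Line Search in the Primal Affine-Scaling Algorithm for Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Well chosen step lengths accelerate steepest descent on unconstrained convex quadratics. We ask how much of this acceleration survives in the first-order affine-scaling algorithm. We consider normalized convex quadratic programs in $n$ variables, each free or confined to $[-1,1]$, and start at the origin. We construct a problem on which every sequence of nonnegative steps that keeps the iterates interior leaves an error $\Omega(n/k)$ at iteration $k$, for all $k$ up to order $\sqrt n$. For $1/n\le\epsilon\le1/2$, we show that with the best possible steps the worst-case number of iterations needed to reach the error $\epsilon n$ is $\min\{1/\epsilon,\ n^{1/4}/\sqrt\epsilon\}$, up to a factor $O(\epsilon^{-\delta})$ for any $\delta>0$.

Keywords: Affine-scaling algorithm, convex quadratic programming, line search, lower bounds, Chebyshev steps.

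## 1 Introduction

In this paper we study how fast the affine-scaling algorithm can be if its direction is kept and its step lengths are chosen as well as possible.

The algorithm is due to Dikin [7]. Gonzaga and Carlos [9] analysed its first-order version for convex objectives, with both restricted and free variables. Assuming primal non-degeneracy and a bounded level set, they proved that all accumulation points are optimal. They allow great freedom in the line search and give no rate. For quadratic objectives and standard line searches, Tseng, Bomze and Schachinger [17] obtained the rate $O(1/k)$ with a constant depending on the problem. Bomze, Mertikopoulos, Schachinger and Staudigl [5] treated other barrier metrics.

Without constraints the method is Cauchy's algorithm, for which the choice of steps matters a great deal. Chebyshev steps, which go back to Young [19], improve the worst-case rate on quadratics from $1/k$ to $1/k^2$. Altschuler and Parrilo [3] obtained a partial acceleration for all smooth convex functions. One might therefore expect a clever line search to accelerate affine scaling too.

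The lower bounds known to us do not decide this question. Those of Ye and Liu [18] and of Jeong and Hong [10] concern unconstrained problems and schedules fixed before the objective is chosen. Aguirre and Ostrovskii [2] exclude acceleration for functions that are smooth relative to the entropy, by an oracle argument. No such argument can apply to our problems, since Nesterov's method [13] attains the rate $1/k^2$ on all of them. Closer in spirit are the linear programs of Powell [14] and of Todd and Ye [15], on which the constraints defeat long steps of Karmarkar's method and of primal-dual methods.

Here the problem is fixed first. The steps may depend on all its data, may increase the objective, and may go arbitrarily near the boundary. For normalized quadratic problems with bounds, started at the center, we show that no acceleration is possible in the worst case during the first $\Omega(\sqrt n)$ iterations. Afterwards a partial acceleration is possible, and we determine its exponents for all errors of size at least one. For instance, reaching the error $1$ takes $n^{3/4+o(1)}$ iterations in the worst case, against $O(\sqrt n)$ without constraints.

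The obstruction is the mechanism that yields convergence in [9, Lemma 3.6]: a variable with a negative multiplier estimate moves away from its bound. While such a variable crosses its interval, only short steps are feasible. We show that a convex quadratic in $O(K^2)$ variables can keep these crossings going for a time $K$, whatever steps are taken.

Section 2 states the algorithm and the results. Section 3 constructs the hard problems. Section 4 gives step rules that nearly attain the lower bounds.

**Remark on notation:** Superscripts number the iterates, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute unless we say otherwise. We have not tried to optimize them, and those of Section 3 are very far from practical.

## 2 The algorithm

Let $f:\mathbb R^n\to\mathbb R$ be a convex quadratic with Hessian $H$, and let $Q\subset\{1,\dots,n\}$. The problem is

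$$\text{minimize } f(x)\quad\text{subject to}\quad -1\le x_i\le 1,\ \ i\in Q. \tag{1}$$

The initial point is $x^0=0$, and $S$ is the set of feasible points with $f(x)\le f(0)$.

**Hypotheses.** We call the problem *normalized* if:

(i) $0\preceq H\preceq I$;

(ii) there is an optimal solution $x^*$ with $\|x^*\|^2\le n$;

(iii) $|\partial_if(x)|\le1$ for all $i\in Q$ and $x\in S$.

The *slope* of $f$ is the maximum of $\|\nabla f\|_\infty$ on $[-1,1]^n$. If all variables are restricted and the slope is at most $1$, then all three hypotheses hold, because the absolute row sums of $H$ are at most $1$.

The error is $E(x)=f(x)-f(x^*)$. Expanding $f$ at $x^*$ gives $E(0)\le 3n/2$ for a normalized problem, so we measure errors as multiples of $n$.

**The scaling.** Define

$$\omega(\xi)=\frac{2}{(1-\xi)^{-2}+(1+\xi)^{-2}}=\frac{(1-\xi^2)^2}{1+\xi^2}\le\min\{1,\ 2(1-|\xi|)^2\}. \tag{2}$$

Let $W(x)$ be the diagonal matrix with entries $\omega(x_i)$ for $i\in Q$ and $1$ for $i\notin Q$.

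To put (1) in the format of [9], use the nonnegative variables $1+x_i$ and $1-x_i$, with sum $2$, for $i\in Q$, and the free variables $\sqrt2\,x_i$ for $i\notin Q$. Every feasible point is then primal non-degenerate. A displacement $\Delta$ has squared scaled norm $2\Delta^TW(x)^{-1}\Delta$, so the affine-scaling direction is a positive multiple of $-W(x)\nabla f(x)$.

**Algorithm 2.1** *Affine scaling with arbitrary steps: set $x^0=0$.*

For $k=0,1,\dots$

- Direction: $d^k=-W(x^k)\nabla f(x^k)$.
- Step: choose any $t_k\ge0$ such that $|x_i^k+t_kd_i^k|<1$ for all $i\in Q$.
- Update: $x^{k+1}=x^k+t_kd^k$.

Such steps are called *admissible*, and $T_k=t_0+\dots+t_{k-1}$ is the *time* at iteration $k$. Every execution of [9, Algorithm 2.3] from this initial point is of this form.

**The results.** Let $N(\epsilon)$ be the least $k$ for which some admissible steps give $E(x^k)\le\epsilon n$.

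**Theorem 2.2** *There is $c>0$ such that the following hold for every $n$.*

*(a) There is a normalized problem, with all variables restricted, on which all admissible steps give*
$$E(x^k)\ge \frac{c\,n}{k+1}\qquad\text{for }0\le k\le c\sqrt n.$$

*(b) For every $\epsilon\in(0,1/2]$ there is a normalized problem, possibly with free variables, for which $S$ is bounded and*
$$N(\epsilon)\ge c\min\{\epsilon^{-1},\ n^{1/4}\epsilon^{-1/2},\ n\}.$$

**Theorem 2.3** *For every normalized problem and every $\epsilon\in(0,1/2]$:*

*(a) $N(\epsilon)\le C\epsilon^{-1}\log(1/\epsilon)$;*

*(b) for each $\delta>0$, $N(\epsilon)\le C_\delta\,\epsilon^{-\delta}\,(n^{1/4}\epsilon^{-1/2}+\epsilon^{-3/4})$, where $C_\delta$ depends only on $\delta$.*

Up to a factor $O(\epsilon^{-\delta})$, the worst-case value of $N(\epsilon)$ is therefore $1/\epsilon$ for $n^{-1/2}\le\epsilon\le1/2$, and $n^{1/4}/\sqrt\epsilon$ for $1/n\le\epsilon\le n^{-1/2}$. For $\epsilon<1/n$ we do not claim that either bound is sharp.

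## 3 Lower bounds for the algorithm

Until the proof of Theorem 2.2(b), all variables are restricted. A convex quadratic is a *$(\tau,T)$-brake* if all admissible steps satisfy $t_k\le\tau$ whenever $T_k\le T$.

We use two elementary operations. If $f$ is a $(\tau,T)$-brake and $\alpha>0$, then $f/\alpha$ is an $(\alpha\tau,\alpha T)$-brake. Also, steps are admissible for a sum of functions of disjoint sets of variables exactly when they are admissible for each summand.

Our first brake has exponential size, and will be used only for a bounded time.

**Lemma 3.1** *For all $\tau,T>0$ there exists a $(\tau,T)$-brake.*

**Proof:** By scaling, it suffices to take $\tau=2$. Choose $d$ with $2^{d-1}>e^{19T}$. For $r=1,\dots,d$ take a group of $64^{d-r}$ variables with mean $\xi_r$. Put $\xi_0=1$ and
$$f=\tfrac12\sum_{r=1}^d64^{d-r}(\xi_r-8\xi_{r-1})^2 .$$
The variables of a group stay equal. Their partial derivative is $g_r=2\xi_r-8\xi_{r-1}-\xi_{r+1}/8$ for $r<d$, and $g_d=\xi_d-8\xi_{d-1}$.

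Let $V=\max_{0\le r\le d}2^r|\xi_r|$, which is initially $1$. Since $2^r|g_r|\le19V$, a step $t$ multiplies $V$ by at most $1+19t$. Thus $T_k\le T$ implies $|\xi_d|<1/2$.

At the first index $r$ with $|\xi_r|<1/2$ we have $|g_r|>2$ and $\omega(\xi_r)\ge9/20$. An admissible step moves these variables by less than $3/2$, and so $t_k<2$. ∎

**The depth of a variable.** For one variable $x$, write
$$\rho=1-x,\qquad \sigma=1/\rho,\qquad \beta(x)=\frac{(1+x)^2}{1+x^2}.$$
We call $\sigma$ the *depth* and $\phi=-\partial f/\partial x$ the *force*. We have $\omega=\rho^2\beta$, and on $[0,1]$ we have $1\le\beta\le2$ and $|\beta'|\le2$. With $q=t\beta\phi$, an admissible step has $q<\sigma$ and gives

$$\rho^+=\rho-q\rho^2,\qquad \sigma^+=\Phi(\sigma,q):=\frac{\sigma^2}{\sigma-q}\ \ge\ \sigma+q. \tag{3}$$

Direct computation shows that

$$\sigma^+\le\sigma+2q\ \text{ if }0\le q\le\sigma/2,\qquad \sigma^+\le\sigma-\tfrac12\min\{\sigma,|q|\}\ \text{ if }q\le0, \tag{4}$$

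$$|\partial_\sigma\Phi|\le1\ \text{ and }\ |\partial_q\Phi|\le4\quad\text{on the convex set }\{\sigma>0,\ q\le\sigma/2\}. \tag{5}$$

**The main construction.** Fix the constants
$$A=19200,\qquad R=2Ae^{48A},\qquad \bar\tau=2(R+1)^2,$$
and let $K\ge\bar\tau^2$ be an integer. Take *drivers* $y_1,\dots,y_m$, with $m=96A^4K^2$, and one *follower* $x_a$ for each $a\in\{16,\ 16+1/K,\ \dots,\ A\}$. Define

$$Y=\frac{2A}{m}\sum_{i=1}^m y_i,\qquad F_K=\frac12\sum_a(x_a+Y-a)^2-\frac{3}{4AK}\sum_{i=1}^my_i .$$

This convex quadratic has $O(K^2)$ variables and slope at most $4A$.

The force on the follower $a$ is $a-Y-x_a$, and $Y$ grows slowly. Each follower is therefore first pushed toward its upper bound and later pulled back. We must show that the followers return in close succession, even when the steps are chosen to prevent this.

**Lemma 3.2** *Let $t_0,\dots,t_k$ be admissible for $F_K$, with $AK/8\le T_k\le AK/4$ and*
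$$t_j\le\min\Big\{\bar\tau,\ \frac{1+T_j}{4A}\Big\} \tag{6}$$
*for all $j<k$. Then $t_k\le\bar\tau$.*

**Proof:** The following facts concern the iterates up to $x^k$ and the steps before $t_k$.

(i) Fact: a step $t$ increases $Y$ by an amount between $t/K$ and $2t/K$. In particular $0\le Y\le A/2$.

The drivers stay equal. The quadratic part of $F_K$ contributes at most $(2A/m)(AK)(4A)=1/(12AK)$ in absolute value to their force. The force thus lies between $2/(3AK)$ and $5/(6AK)$. While $0\le Y\le A/2$ we have $0\le y_i\le1/4$, hence $3/4\le\omega(y_i)\le1$, and the increment is as claimed. Since $2T_k/K\le A/2$, the fact follows by induction.

We say that the follower $a$ is in *phase 1* when $Y\le a/2$, in *phase 2* when $a/2<Y<a+1$, and in *phase 3* when $Y\ge a+1$. It is *waiting* at an iteration if its depth has been at least $1$ up to and including that iteration.

(ii) Fact: a follower is waiting throughout phases 1 and 2. At iteration $j$, its depth is at least $1+4T_j$ in phase 1 and at least $4K$ in phase 2. While it waits, $q\le\sigma/2$, and in phase 3 also $q\le-t$.

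In phase 1, $\phi\ge a/2-1\ge a/4$, so (3) gives $\sigma\ge1+aT_j/4$. This also holds at the first iterate after phase 1. There $T_j>aK/4$ by (i), so $\sigma\ge16K$.

In phase 2 the force can be negative only when $a-1<Y<a+1$, and then $q\ge-4t$. By (i), these steps have total length at most $2K+\bar\tau\le3K$. Hence $\sigma\ge4K$.

For a waiting follower $q\le2At$, so (6) gives $q\le\sigma/2$ in phases 1 and 2. In phase 3, $\phi\le-1$.

(iii) Fact: $\sum t\rho^2\le4$, where the sum is over the steps taken while the follower waits.

In phase 1, $t\rho^2\le\rho-\rho^+$, and these terms sum to at most $1$. Phase 2 contributes at most $T_k/(4K)^2\le1$. In phase 3, $t\rho^2\le\rho^+-\rho$, and these terms sum to at most $2$.

(iv) Fact: if the followers $a$ and $a'=a+1/K$ are both waiting at iteration $j-1$, then $|\sigma-\sigma'|\le R$ at iteration $j$.

While both wait, their forces are at most $A$ in absolute value. Since $|x_a-x_{a'}|=\rho\rho'|\sigma-\sigma'|$,
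$$|q-q'|\le t\,\big(2/K+3A\rho\rho'|\sigma-\sigma'|\big).$$
By (5), the difference of the depths after the step is at most
$$(1+12At\rho\rho')\,|\sigma-\sigma'|+8t/K.$$
The initial difference is zero, and $\sum t\rho\rho'\le4$ by (iii). This gives the bound $(8T_k/K)e^{48A}\le R$.

(v) Fact: at iteration $k$ the follower $A$ is waiting and the follower $16$ is not.

The follower $A$ is still in phase 1, by (i). The follower $16$ enters phase 3 by the time $17K+\bar\tau\le18K$. Until then $q\le32t$, so by (4) its depth on entering is at most $1+1152K$.

While it waits in phase 3, (4) shows that a step $t$ lowers its depth by at least $t/2$ if $\sigma\ge\bar\tau$, and by at least $t/(2\bar\tau)$ otherwise. If it were still waiting at iteration $k$, we would have
$$T_k\le18K+2(1+1152K)+2\bar\tau^2<2400K=AK/8,$$
contrary to the hypothesis.

We now combine these facts. By (v) there are neighbors $a$ and $a'=a+1/K$ such that $a'$ is waiting at iteration $k$ and $a$ is not. Let $j\le k$ be the first iteration at which the depth of $a$ is below $1$. By (iv), $\sigma'\le R+1<4K$ at iteration $j$. Also $T_j>4K$, because $a$ has left phase 1. By (ii), $a'$ must then be in phase 3.

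The depth of $a'$ does not increase from iteration $j$ to iteration $k$. At iteration $k$ it therefore has $\rho'\ge1/(R+1)$ and $\beta\phi\le-1$. Admissibility requires $t_k\rho'^2<2$, which gives $t_k<\bar\tau$. ∎

**Lemma 3.3** *For all real $K\ge1$ and $\tau>0$ there is a $(\tau,K\tau)$-brake with at most $CK^2$ variables and slope at most $C/\tau$.*

**Proof:** Let $K_0=\lceil\bar\tau^2\rceil$, and use Lemma 3.1 to fix a $(1/(4A),\,AK_0/8)$-brake. Add to it, in disjoint variables, the functions $F_{2^iK_0}$ for $0\le i\le J=\lceil\log_2K\rceil$. The sum has $O(K^2)$ variables and bounded slope.

We claim that (6) holds whenever $T_j\le2^JAK_0/4$, and argue by induction on $j$. If $T_j\le AK_0/8$, the first summand gives (6). Otherwise $T_j\in[2^iAK_0/8,\ 2^iAK_0/4]$ for some $i\le J$, and Lemma 3.2 gives $t_j\le\bar\tau\le T_j/(4A)$.

In particular the sum is a $(\bar\tau,K\bar\tau)$-brake. Multiplying it by $\bar\tau/\tau$ proves the lemma. ∎

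**Lemma 3.4** *There is $C_0\ge1$ with the following property. Let $n\ge C_0^2$, $K=\sqrt n/C_0$ and $\tau\ge C_0$. Then there is a $(\tau,K\tau)$-brake in $n$ variables, with slope at most $1$, for which all admissible steps give*
$$E(x^k)\ge\frac{n}{8(\tau+T_k)}\qquad\text{whenever }T_k\le K\tau .$$

**Proof:** For large $C_0$, Lemma 3.3 provides a $(\tau,K\tau)$-brake with at most $n/2$ variables and slope at most $1$. Give each remaining variable the objective $-x_i/(4\tau)$.

For these variables a step $t\le\tau$ has $0\le q\le t/(2\tau)\le\sigma/2$. By (4) their depth at iteration $k$ is at most $1+T_k/\tau$. Each therefore contributes at least $1/(4(\tau+T_k))$ to the error. ∎

**Proof of Theorem 2.2(a):** Apply Lemma 3.4 with $\tau=C_0$. By induction $T_k\le k\tau$ for $k\le K$, and so $E(x^k)\ge n/(8C_0(k+1))$. If $n<C_0^2$ and $c\le1/C_0$, only $k=0$ is concerned, and $f=-\sum x_i$ will do. ∎

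**Adding free variables.** Part (b) rests on one more observation: if the steps are at most $\tau$, then stability forces their average to be $O(\sqrt\tau)$. Tsai, Fatkhullin, Zhang and He [16] prove a related restriction on the frequency of long gradient steps.

**Proof of Theorem 2.2(b):** The objective $-\sum x_i$ on the cube gives $N(\epsilon)\ge1$, so we may assume that $n$ and $1/\epsilon$ exceed any fixed constant. Put $m=\lceil n/2\rceil$ and $p=\lfloor n/2\rfloor$. If $\epsilon>1/(40\sqrt m)$, part (a) gives $N(\epsilon)\ge c/\epsilon$.

Otherwise let $K=\sqrt m/C_0$ and $\tau=1/(40\epsilon K)\ge C_0$. Take the function of Lemma 3.4 in $m$ variables, and add $p$ free variables $z_i$ with objective
$$\tfrac12\sum_{i=1}^p\lambda_i(z_i-1)^2,\qquad \lambda_i=\sin^2\theta_i,\qquad\theta_i=\frac{(2i-1)\pi}{4p}.$$
This problem is normalized and $S$ is bounded.

Suppose that $E(x^k)\le\epsilon n$ with $k<p$. Since $m/(16K\tau)>\epsilon n$, Lemma 3.4 shows that $T_k>K\tau$. Let $P(\lambda)=\prod_{j<k}(1-t_j\lambda)$. The steps with $T_j\le K\tau$ are at most $\tau$ and sum to more than $K\tau$. Using $1+u\ge2^u$ on $[0,1]$, we obtain

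$$P(-1/\tau)\ge2^K. \tag{7}$$

Expand $P=\sum_{j\le k}b_jU_j$, where $U_j$ is the polynomial of degree $j$ given by
$$U_j(\sin^2\theta)=\frac{\sin(2j+1)\theta}{\sin\theta}=\sum_{l=-j}^j\cos2l\theta .$$
The vectors $(\sin(2j+1)\theta_i)_{i\le p}$, for $0\le j<p$, are orthogonal and have squared norm $p/2$. The error in the free variables is therefore
$$\tfrac12\sum_i\lambda_iP(\lambda_i)^2=\tfrac p4\|b\|^2 .$$
This is at most $\epsilon n$, so $\|b\|\le1$.

Taking $\theta$ imaginary, with $\sinh|\theta|=\tau^{-1/2}$, gives $|U_j(-1/\tau)|\le(2j+1)e^{2j/\sqrt\tau}$. Hence $P(-1/\tau)\le n^2e^{2k/\sqrt\tau}$. For large $n$, comparison with (7) yields
$$k\ge\tfrac12\sqrt\tau\,(K\log2-2\log n)\ge\tfrac14K\sqrt\tau=\tfrac14\sqrt{K/(40\epsilon)}\ge c\,n^{1/4}\epsilon^{-1/2}.$$
Thus $N(\epsilon)\ge\min\{p,\ c\,n^{1/4}\epsilon^{-1/2}\}$. ∎

## 4 Steps that nearly attain the bounds

Fix a normalized problem and $\epsilon\in(0,1/2]$. Put $\Lambda=\log(4/\epsilon)$, and let $v^j=t_jW(x^j)^{1/2}\nabla f(x^j)$ be the scaled step.

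The first lemma bounds the time. Its potential is the Bregman distance of the barrier, used for continuous trajectories in [4]. The shifted comparison point is a known device for mirror descent; see [12] and [6].

**Lemma 4.1** *Suppose that for each $j<k$ we have $E(x^j)>\epsilon n$ and one of the following:*

*(a) $\|v^j\|\le\min\{1,\sqrt{\epsilon n}\}/50$;*

*(b) $x^j\in S$ and $t_j=1/200$.*

*Then these steps are admissible, and*
$$\sum_{j<k}t_jE(x^j)\le3n\Lambda+3\sum_{j<k}\|v^j\|^2 .$$

**Proof:** Define
$$h(x)=-\tfrac12\sum_{i\in Q}\log(1-x_i^2)+\tfrac12\sum_{i\notin Q}x_i^2,\qquad D(u,x)=h(u)-h(x)-\nabla h(x)^T(u-x).$$
Then $\nabla^2h=W^{-1}$. For $u=(1-\epsilon/4)x^*$ we have $E(u)\le3\epsilon n/8$ and $D(u,0)\le n\Lambda$.

Consider one step from $x$ to $x^+$, and write $g=\nabla f(x)$, $g^*=\nabla f(x^*)$ and $E=E(x)$. For $i\in Q$ put $\rho_i=1-|x_i|$. In both cases $|v_i|\le1/50$, so $|x_i^+-x_i|\le\sqrt2\rho_i/50$ by (2), and the step is admissible.

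Along the step, the $i$-th term of $h$ has second derivative at most $2/\omega(x_i)$ and third derivative at most $2\rho_i^{-3}$ in absolute value. Hence $D(x,x^+)\le\|v\|^2$, and
$$|\partial_ih(x^+)-\partial_ih(x)+tg_i|\le(x_i^+-x_i)^2\rho_i^{-3}\le3t|g_i||v_i|\qquad(i\in Q).$$
For $i\notin Q$ the left side is zero. With $Z=\sum_{i\in Q}|g_i||v_i||x_i-u_i|$, it follows that

$$\begin{aligned}D(u,x^+)-D(u,x)&=(\nabla h(x^+)-\nabla h(x))^T(x-u)+D(x,x^+)\\&\le-t\,g^T(x-u)+3tZ+\|v\|^2.\end{aligned} \tag{8}$$

The optimality conditions at $x^*$ and $H^2\preceq H$ give
$$E\ge\sum_{i\in Q}|g_i^*||x_i-x_i^*|+\tfrac12\|g-g^*\|^2 .$$
Thus $\sum_{i\in Q}|g^*_i||x_i-u_i|\le5E/4$ and $\|g-g^*\|^2\le2E$. Also $|x_i-u_i|\le2$ for $i\in Q$. In case (a),
$$Z\le\|v\|\,(5E/4+2\sqrt{2E})\le E/12.$$
In case (b), $|v_i|\le t|g_i|$ and $g_i^2\le2|g_i^*|+2(g_i-g_i^*)^2$ for $i\in Q$, so
$$Z\le t\,(5E/2+8E)\le E/12.$$

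By convexity, $g^T(x-u)\ge E-E(u)\ge5E/8$. The right side of (8) is therefore at most $-3tE/8+\|v\|^2$. Summing over the steps proves the lemma. ∎

**Proof of Theorem 2.3(a):** Take $t_j=t=1/200$. Since $W^{1/2}HW^{1/2}\preceq I$, each step decreases $f$ by at least $\|v^j\|^2/(2t)$. The iterates thus stay in $S$, and $\sum\|v^j\|^2\le n$. As long as the errors exceed $\epsilon n$, Lemma 4.1 gives $k\epsilon/200\le3(\Lambda+1)$. ∎

**Stable Chebyshev steps.** For part (b) we need Chebyshev steps that tolerate the change of the scaling between iterations. The ordering of roots in the next proof is that of Lebedev and Finogenov [11], reversed and concatenated as in Agarwal, Goel and Zhang [1].

**Lemma 4.2** *There are numbers $\gamma_1,\gamma_2,\ldots>1$ such that the polynomials $\Pi_i(\mu)=\prod_{l\le i}(1-\gamma_l\mu)$ satisfy*
$$|\Pi_i(\mu)|\le\frac{(1+\mu)^{3i}}{1+i^2\mu/16}\qquad\text{for all }\mu\ge0,\ i\ge0.$$

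**Proof:** Let $\mathcal T_r$ be the Chebyshev polynomial of degree $r$, evaluated at $1-2\mu$. For $0<\alpha<\pi$ put $R_{r,\alpha}=(\mathcal T_r-\cos\alpha)/(1-\cos\alpha)$. Then $R_{1,\alpha}=1-\gamma\mu$ with $\gamma>1$, and
$$R_{2r,\alpha}=R_{r,\pi-\alpha/2}\,R_{r,\alpha/2}.$$
The first factor on the right is bounded by $1$ in absolute value on $[0,1]$. By induction, if $r$ is a power of two, the linear factors of $R_{r,\alpha}$ can be ordered so that every proper initial product has this same bound.

List in this way the factors of $\mathcal T_1,\mathcal T_1,\mathcal T_2,\mathcal T_2,\mathcal T_4,\mathcal T_4,\dots$, using $\mathcal T_r=R_{r,\pi/2}$. Then $|\Pi_i|\le1$ on $[0,1]$ for all $i$.

For $\mu\ge1$, the extremal property of Chebyshev polynomials gives $|\Pi_i(\mu)|\le(4\mu)^i\le(1+\mu)^{2i}$. For $\mu\ge1/2$ we have $(1+\mu)^i\ge1+i^2\mu/4$. Together these settle the case $\mu\ge1/2$.

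Now let $\mu=\sin^2(\theta/2)$ with $0<\theta\le\pi/2$. The cases $i=0,1$ are immediate. For $i\ge2$, let $m$ be the largest power of two with $2(m-1)\le i$. Then $m>i/4$ and
$$|\Pi_i(\mu)|\le\big(\cos\theta\cos2\theta\cdots\cos(m\theta/2)\big)^2=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2 .$$
If $\theta<\pi/m$, this is at most $\cos^2(m\theta/2)\le1/(1+m^2\mu)$. Otherwise $m^2\mu\ge1$ and $\sin^2\theta\ge2\mu$, which give the same bound. ∎

**The schedules.** Fix $\delta\in(0,1]$ and an integer $s$ with $\kappa:=s^2/16\ge200^{1/\delta}$. From now on, constants may depend on $\delta$. Put $\tau_\ell=\kappa^\ell$ and $\bar\gamma=\max_{i\le s}\gamma_i$. Define lists of steps by $\Sigma_0=(1)$ and

$$\Sigma_{\ell+1}=\big(\Sigma_\ell^3,\ \gamma_1\tau_\ell,\ \Sigma_\ell^3,\ \gamma_2\tau_\ell,\ \dots,\ \Sigma_\ell^3,\ \gamma_s\tau_\ell,\ \Sigma_\ell^3\big),$$

where $\Sigma_\ell^3$ stands for three consecutive copies of $\Sigma_\ell$. A similar nesting of long steps and damping steps appears in the integrators of Gear and Kevrekidis [8].

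The list $\Sigma_\ell$ has at most $(5s)^\ell\le\tau_\ell^{1/2+\delta}$ entries. By Lemma 4.2 and induction, its polynomial $P_\ell(\lambda)=\prod_j(1-t_j\lambda)$ satisfies

$$|P_\ell(\lambda)|\le\frac1{1+\tau_\ell\lambda}\qquad(0\le\lambda\le1). \tag{9}$$

In particular the entries of $\Sigma_\ell$ sum to $-P_\ell'(0)\ge\tau_\ell$. Let $P_{>j}$ denote the product of the factors that come after step $j$.

**Lemma 4.3** *For every step $j$ of $\Sigma_\ell$, $|P_{>j}|\le C$ on $[0,1]$. If $j$ precedes the last copy of $\Sigma_{\ell-1}$, then also $\lambda|P_{>j}(\lambda)|\le C/\tau_{\ell-1}$ on $[0,1]$.*

**Proof:** The steps after $j$ split into complete copies of lists $\Sigma_m$, $m<\ell$, and at most $s$ inserted steps $\gamma_i\tau_m$ for each $m$. Each inserted step is followed by three complete copies of $\Sigma_m$. Attach the first two of them to it.

By (9), the resulting factor is at most $|1-\gamma_i\mu|/(1+\mu)^2$ in absolute value, where $\mu=\tau_m\lambda$. This is at most $\bar\gamma$, and it is at most $1$ unless $1/\bar\gamma<\mu<\bar\gamma$. For a given $\lambda$, the latter happens for a bounded number of indices $m$. The unattached copies contribute at most $1$, which proves the first claim.

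In the second claim the last copy of $\Sigma_{\ell-1}$ is unattached, and it supplies the factor $1/(1+\tau_{\ell-1}\lambda)$. ∎

Let $0\preceq M\preceq I$ and $\psi(y)=p^Ty+\frac12y^TMy$. An *$\eta$-run* of the list $\Sigma_\ell=(t_0,\dots,t_{k-1})$ is a sequence with
$$y^0=0,\qquad p^j=\nabla\psi(y^j),\qquad y^{j+1}=y^j-t_j(p^j+e^j),\qquad\|e^j\|\le\eta\|p^j\|.$$
Its *length* is $L=\sum_{j<k}t_j\|p^j\|$. If $\bar y$ is the end point of the exact run ($\eta=0$), then

$$y^k=\bar y+\xi,\qquad p^k=P_\ell(M)p+M\xi,\qquad\xi=-\sum_{j<k}t_jP_{>j}(M)e^j. \tag{10}$$

We use the norms $|w|_\ell=\|(I+\tau_\ell M)^{-1}w\|$. By (9), $\|P_\ell(M)w\|\le|w|_\ell\le\|w\|$.

**Lemma 4.4** *There is $C_1\ge1$ with the following property. Let $\Gamma\ge C_1\tau_\ell^\delta$, $\eta\le1/\Gamma$ and $\nu=|p|_\ell$. Then every $\eta$-run of $\Sigma_\ell$ satisfies*
$$L\le\Gamma\tau_\ell\nu,\qquad\psi(y^k)\le-\tfrac12\tau_\ell\nu^2,\qquad\psi(y^j)\ge\psi(y^k)-12L^2/\tau_\ell\quad(j\le k).$$

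**Proof:** We first show by induction on $\ell$ that

$$L\le A_\ell\tau_\ell|p|_\ell,\qquad\|M\xi\|\le\eta B_\ell|p|_\ell, \tag{11}$$

provided that $\eta B_\ell$ is below a small constant. Here $A_0=B_0=2$ and
$$A_{\ell+1}=168A_\ell+C,\qquad B_{\ell+1}=2B_\ell+CA_{\ell+1}.$$
The case $\ell=0$ follows from $\|p\|\le2|p|_0$.

Consider $\Sigma_{\ell+1}$, and put $\nu'=|p|_{\ell+1}$. Look at a copy of $\Sigma_\ell$ preceded by exactly $i$ of the steps $\gamma_1\tau_\ell,\dots,\gamma_s\tau_\ell$. In the exact run, Lemma 4.2 and (9) bound the $|\cdot|_\ell$-norm of the gradient entering this copy by
$$\nu'\sup_{\mu\ge0}\frac{1+\kappa\mu}{(1+\mu)(1+i^2\mu/16)}\le\nu_i,$$
where $\nu_0=\kappa\nu'$ and $\nu_i=16\kappa\nu'/i^2$ for $1\le i\le s$. Note that $\nu'=\nu_s\le\nu_i\le16\kappa\nu'$ and $\sum_i\nu_i\le28\kappa\nu'$.

Next compare the $\eta$-run with the exact run. Suppose that their gradients on entering a copy differ by $\Delta$ in the norm $|\cdot|_\ell$. By (11), on leaving it they differ in the Euclidean norm by at most
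$$\Delta'=\Delta+\eta B_\ell(16\kappa\nu'+\Delta).$$
The exact gradient then has Euclidean norm at most $16\kappa\nu'$. If an inserted step follows, the difference after it is at most $\bar\gamma\Delta'+\bar\gamma\eta(16\kappa\nu'+\Delta')$ in the norm $|\cdot|_\ell$. There are only $3s+3$ copies, so all these differences are at most $C\eta B_\ell\nu'\le\nu'$.

In the $\eta$-run, the gradients entering the copies thus have $|\cdot|_\ell$-norm at most $2\nu_i$. Those at the inserted steps have Euclidean norm at most $17\kappa\nu'$. Hence
$$L\le6A_\ell\tau_\ell\sum_i\nu_i+17s\bar\gamma\kappa\tau_\ell\nu'\le A_{\ell+1}\tau_{\ell+1}\nu'.$$

In the sum for $M\xi$ given by (10), the terms of the last copy contribute at most $2\eta B_\ell\nu'$, by (11) applied to that copy. The other terms contribute at most $C\eta L/\tau_\ell$, by Lemma 4.3. This completes the induction.

The recurrences give $A_\ell,B_\ell\le C\,200^\ell\le C\tau_\ell^\delta$. Write $\tau=\tau_\ell$. For large $C_1$, (11) and Lemma 4.3 yield
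$$L\le\Gamma\tau\nu,\qquad\|\xi\|\le C\eta L\le\tau\nu/4,\qquad\|M\xi\|\le\nu .$$

In an eigenbasis of $M$, the components of $\bar y$ are $-p_i(1-P_\ell(\lambda_i))/\lambda_i$, with the quotient extended by continuity at $0$. Therefore (9) gives $\|\bar y\|\ge\tau\nu$ and
$$\psi(\bar y)=-\sum_ip_i^2\,\frac{1-P_\ell(\lambda_i)^2}{2\lambda_i}\le-\tau\nu^2 .$$
It follows that
$$\psi(y^k)=\psi(\bar y)+(P_\ell(M)p)^T\xi+\tfrac12\xi^TM\xi\le-\tfrac12\tau\nu^2 .$$

Finally, $2L\ge\|y^k\|\ge3\tau\nu/4$, so $\nu\le3L/\tau$. Since $\|p^k\|\le2\nu$ and $\|y^j-y^k\|\le2L$, convexity gives
$$\psi(y^j)\ge\psi(y^k)-4\nu L\ge\psi(y^k)-12L^2/\tau. \qquad ∎$$

**The step rule.** Let $\bar\ell$ be the least index with $\tau_{\bar\ell}\ge1/\epsilon$, and set
$$\Gamma=C_1\tau_{\bar\ell}^\delta,\qquad r=\frac{\min\{1,\sqrt{\epsilon n}\}}{100\,\Gamma}.$$
A *trial* of $\Sigma_\ell$ from $x$ performs affine-scaling iterations from $x$ with the steps of $\Sigma_\ell$. It is abandoned before step $j$ if its iterates satisfy
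$$\sum_{i\le j}t_i\|W(x)^{1/2}\nabla f(x^i)\|>r.$$

**Algorithm 4.5** *One round from an interior point $x$: put $p=W(x)^{1/2}\nabla f(x)$.*

- If $\|p\|>r$, take the single step $\tau=r/\|p\|$.
- Otherwise try $\Sigma_0,\Sigma_1,\dots$, each from $x$, until a trial is abandoned or $\Sigma_{\bar\ell}$ is completed. Keep the last completed trial $\Sigma_\ell$, and set $\tau=\tau_\ell$.

The rule uses only gradient evaluations. The discarded trials cost at most a constant times the steps kept. The objective need not decrease at every step within a round.

**Lemma 4.6** *Let $G$ and $G'$ be the errors at the beginning and at the end of a round. Then:*

*(i) the round has at most $1+\Gamma\sqrt\tau$ steps, all admissible, and $\sum\|v^j\|\le2r$;*

*(ii) $G'\le G$, and $G-G'\ge r^2/(2\Gamma^2\kappa^2\tau)$ unless $\tau=\tau_{\bar\ell}$;*

*(iii) $\sum t_jE(x^j)\ge\tau G'-12r^2$.*

**Proof:** A single step $\tau=r/\|p\|<1$ decreases $f$ by at least $\tau\|p\|^2/2=r^2/(2\tau)$, and all claims follow in this case.

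For a trial, put $W=W(x)$, $y^j=W^{-1/2}(x^j-x)$ and $M=W^{1/2}HW^{1/2}$. Then $\psi(y^j)=f(x^j)-f(x)$ and
$$y^{j+1}=y^j-t_jW^{-1}W(x^j)\,p^j.$$
If $\|y^j\|\le2r$, then $|x^j_i-x_i|\le3r(1-|x_i|)$ for $i\in Q$. By (2), $\|W^{-1}W(x^j)-I\|\le7r\le1/\Gamma$. By induction on $j$, the steps taken before abandonment keep $\|y^j\|\le2r$ and form the beginning of a $(1/\Gamma)$-run.

Claim (i) follows. Lemma 4.4 gives $G-G'\ge\tau|p|_\ell^2/2$. It also gives $E(x^j)\ge\max\{0,\ G'-12r^2/\tau\}$, which implies (iii) because $\sum t_j\ge\tau$.

If $\ell<\bar\ell$, complete the abandoned trial of $\Sigma_{\ell+1}$ to a $(1/\Gamma)$-run by setting the remaining $e^j$ to zero. Its length exceeds $r$. By Lemma 4.4, $|p|_\ell\ge|p|_{\ell+1}>r/(\Gamma\kappa\tau)$, and (ii) follows. ∎

**Proof of Theorem 2.3(b):** Repeat Algorithm 4.5 from the origin. Suppose that all iterates of the first $B$ rounds, including the last one, have error greater than $\epsilon n$. Let $X=\sum\tau G'$, summed over these rounds. Lemmas 4.1 and 4.6 give

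$$X\le3n\Lambda+24Br^2. \tag{12}$$

We count the rounds in three groups.

- Rounds with $\tau=\tau_{\bar\ell}$ have $\tau G'>n$. There are at most $X/n\le3\Lambda+B/4$ of them.
- At most $2\Lambda$ rounds have $G'<G/2$.
- In each remaining round, $(G-G')/G'\le2\log(G/G')$. By Lemma 4.6(ii), the sum of $1/(\tau G')$ over these rounds is at most $4\Gamma^2\kappa^2\Lambda/r^2$. By the Cauchy–Schwarz inequality there are at most $(2\Gamma\kappa/r)\sqrt{\Lambda X}$ of them.

Together with (12), this gives $B\le C\Lambda\Gamma\sqrt n/r+C\Gamma\sqrt{\Lambda B}$, and hence
$$B\le C\Lambda\Gamma^2w,\qquad\text{where }w=\max\{\sqrt n,\ \epsilon^{-1/2}\}.$$

Then $Br^2\le C\Lambda\sqrt n$, so $X\le C\Lambda n$ and $\sum\tau\le C\Lambda/\epsilon$. The number of steps in these rounds is at most
$$B+\Gamma\sum\sqrt\tau\ \le\ B+\Gamma\Big(B\sum\tau\Big)^{1/2}\le\ C\Lambda\Gamma^2\big(w+\sqrt{w/\epsilon}\big).$$

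Take $B$ maximal. The next round has at most $C\Gamma\epsilon^{-1/2}$ steps and contains an iterate with error at most $\epsilon n$. Since $\Lambda\Gamma^2\le C\epsilon^{-3\delta}$,
$$N(\epsilon)\le C\epsilon^{-3\delta}\big(\sqrt n+n^{1/4}\epsilon^{-1/2}+\epsilon^{-3/4}\big).$$

If $\epsilon\le n^{-1/2}$, the first term is dominated by the second, and replacing $\delta$ by $\delta/3$ gives the claim. If $\epsilon>n^{-1/2}$, then $1/\epsilon<n^{1/4}\epsilon^{-1/2}$, and the claim follows from part (a). ∎
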